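# An Inverse-Square Law for Joint Transfer of Energy and Information in Relay Networks with Finite Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multicast over an acyclic network of independent discrete memoryless links. Every relay is powered only by the symbols it receives and can store at most $U$ energy units. Let $C_U$ be the capacity, and let $C_\infty$ be the best min-cut rate under average energy balance at the relays. We prove that $C_\infty-C_U=\Theta(U^{-2})$ under three conditions: energy balance lowers the min-cut rate; under every optimal input, channel noise affects the harvest of each relay; and some optimal input is regular. Regularity consists of a support condition and the exclusion of relays that spend their whole harvest at a constant cost per slot. None of the three conditions can simply be dropped. Next, for the two-hop channel with binary symmetric hops, we find the order of $C_\infty-C_U$ for all crossover probabilities below $1/2$ and every integer energy loss. It is eventually zero, $e^{-\Theta(U)}$, $\Theta(U^{-4})$ or $\Theta(U^{-2})$, according to an explicit criterion.

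## I. Introduction

A relay without a power supply can draw its energy from the signal that it forwards. The codeword of the previous node and the noise of the previous link then decide which symbols the relay can afford. A battery absorbs these fluctuations, so a basic design question is how much storage is needed to come within a given distance of the ideal rate.

The trade-off between delivering energy and delivering information on one link was formulated by Varshney [3]. Fouladgar and Simeone [4] found the capacity of a two-hop channel whose relay balances its energy only over the whole block. Popovski, Fouladgar and Simeone [5] studied a two-way channel with finitely many energy units. Abdollahi Bafghi, Mirmohseni and Aref [1] introduced the two-hop relay channel with finite battery (THRC-FB) and gave achievable rates for a noiseless first hop. They left open the noisy first hop and the derivation of an upper bound. Their later paper [2] gives achievable rates with noise in both hops. These works do not determine how much rate is lost because the battery is finite.

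More is known for a single transmitter with an exogenous energy source. There are capacity results for the binary channel with a unit battery [6], [7], computable bounds for discrete channels [8], and a constant-gap approximation for the Gaussian channel [9]. Inverse-square trade-offs, sometimes with logarithmic factors, are known in buffer and power control [10], [11]. They come from the curvature of a prescribed cost or utility function. They are not capacity theorems, since they do not account for the random energy of a codeword or for a decoder that cannot see the battery.

In this paper we determine the order of the finite-battery loss in acyclic networks of any topology. The conditions below are defined in Section II.

- For every regular input assignment, each link carries its mutual information up to $O(U^{-2})$, although no node observes the battery of another node (Theorem 1).
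- If the network is energy-limited and has noisy harvests, every code loses $\Omega(U^{-2})$ (Theorem 2). No curvature is assumed. The relay's transmissions must follow the noise in its harvest, and the information they reveal about this noise takes up rate.
- For the THRC-FB with binary symmetric hops, we find the order of the loss in all cases, including noiseless hops and the boundaries between regimes (Theorem 3).

Under the conditions of both Theorems 1 and 2, a battery of size $\Theta(\epsilon^{-1/2})$ is therefore necessary and sufficient to come within $\epsilon$ of $C_\infty$.

Several ideas are borrowed. Steering a buffer by a level-dependent drift is as in [10], [11]. Coding over strategies is due to Shannon [12], and paying the entropy of a control sequence in rate appears in [9]. The entropy balance in our converse resembles the data-rate arguments of control theory [13]. Section V uses the principle that good codes have nearly i.i.d. outputs [14]. The main new steps are a battery controller with entropy rate $O(U^{-2})$ that tolerates the corrections of upstream relays, and a cut-set bound with a leakage term of the same order.

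## II. System Model

We consider nodes $0,1,\dots,N$ and finitely many directed links, each from a lower-numbered to a higher-numbered node. Node $0$ is the transmitter and has no energy restriction. A nonempty set of other nodes are receivers, and all of them want the same message. Each node $k\ge1$ with an outgoing link is a relay. Link $j$ is a discrete memoryless channel $W_j(y|x)$ with finite alphabets, and different links have independent noises.

**Notation:** Logarithms are natural. We write $X^n=(X_1,\dots,X_n)$ and $[1:n]=\{1,\dots,n\}$. Relative entropy, differential entropy and binary entropy are denoted by $D$, $h$ and $h_b$. The point mass at $x$ is $\delta_x$. The letter $K$ denotes a finite constant that may change from line to line and depends on neither $U$ nor the block length.

Sending $x$ on link $j$ costs a relay $c_j(x)$ energy units, and receiving $y$ supplies $e_j(y)$ units. These numbers are nonnegative integers. Each link leaving a relay has a letter $0$ with $c_j(0)=0$. We assume that the rows of each $W_j$ are distinct, since only the cheaper of two equal rows is useful.

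Let $F_{k,i}$ and $E_{k,i}$ be the total energy spent and received by relay $k$ in slot $i$. Fix $b\ge1$ that bounds all their possible values. The battery obeys
$$B_{k,1}=0,\qquad F_{k,i}\le B_{k,i},\qquad B_{k,i+1}=\min\{B_{k,i}-F_{k,i}+E_{k,i},\,U\}.\tag{1}$$
In a code of length $n$ and rate $R$, the transmitter's inputs are functions of a message $M$ that is uniform on $e^{nR}$ values. A relay's inputs are functions of its strictly past outputs and satisfy (1). The capacity $C_U$ is the supremum of the rates at which all receivers can decode with vanishing error probability. We call this system a relay network with finite batteries (RN-FB).

An *assignment* $P=(P_j)$ gives an input distribution to each link. Let $Q_j$ be the resulting output distribution and $I_j(P_j)$ the mutual information. Let $a_k(P)$ and $s_k(P)$ be the mean energy received and spent by relay $k$. The variance of the noise in its harvest is
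$$\sigma_k^2(P)=\sum_{j\text{ into }k}\ \sum_xP_j(x)\operatorname{Var}\big(e_j(Y)\mid X=x\big).$$

A *cut* $\Omega$ is a set of nodes that contains $0$ and misses some receiver. The set of links leaving it is $\partial\Omega$. Call $P$ *feasible* if $s_k(P)\le a_k(P)$ for all relays, and put
$$R(P)=\min_\Omega\sum_{j\in\partial\Omega}I_j(P_j),\qquad C_\infty=\max_{P\text{ feasible}}R(P),\qquad \Delta_U=C_\infty-C_U.$$
A feasible maximizer is called *optimal*. For two hops, $C_\infty$ is the capacity found in [4] when the relay has no supply of its own.

The network is *energy-limited* if $C_\infty<\max_PR(P)$. It has *noisy harvests* if $\sigma_k^2(P)>0$ for every relay $k$ and every optimal $P$.

A feasible $P$ is *regular* if two requirements hold. First, on each link leaving a relay, the support of $W_j(\cdot|0)$ is contained in that of $Q_j$. This is automatic if $P_j(0)>0$ or if $W_j$ has no zero entries. Second, each relay satisfies at least one of the following:

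- (R1) $s_k(P)=0$;
- (R2) $s_k(P)<a_k(P)$;
- (R3) on one of its outgoing links, two letters with different costs have positive probability.

## III. RN-FB with a Regular Assignment

In this section we show that a regular assignment loses only $O(U^{-2})$. Each relay corrects its battery level from time to time. The next node does not know when this happens, so the entropy of the correction times is subtracted from the rate. Describing exact threshold-crossing times would cost an extra factor of $\log U$. We first give a lemma, based on dyadic chaining, which provides a stopping time of bounded entropy instead.

Let $T$ be a power of two. The *depth* $d(t)$ of $t\in[1:T]$ is the least $d\ge0$ for which $t$ is a multiple of $2^{-d}T$. Put $g_d=G\sqrt T\,(1-2^{-d/4})$. For a sequence $S_0=0,S_1,\dots,S_T$, let $\tau$ be the first $t\in[1:T-1]$ with $|S_t|>g_{d(t)}$. Let $\tau=T$ if there is none.

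**Lemma 1.** There is $G\ge2b$, depending only on $b$, with the following properties. If the increments of $S$ have absolute value at most $2b$, then $|S_t|\le2G\sqrt T$ for all $t\le\tau$. If the increments are also independent and centered, then
$$\Pr\{d(\tau)=d\}\le100^{-d}\quad(d\ge1),\qquad \Pr\{\tau=T\}\ge 98/99.$$

*Proof.* We have $|S_t|\le G\sqrt T$ for $t<\tau$, and the last step adds at most $2b$. This proves the first claim.

Suppose that $\tau=t$ has depth $d\ge1$. The time $t'=t-2^{-d}T$ is either zero or has smaller depth, so $|S_{t'}|\le g_{d-1}$. Hence
$$|S_t-S_{t'}|>G\sqrt T\,2^{-d/4}(2^{1/4}-1).$$
There are $2^{d-1}$ times of depth $d$. Hoeffding's inequality gives
$$\Pr\{d(\tau)=d\}\le2^d\exp\Big(-\frac{G^2(2^{1/4}-1)^2\,2^{d/2}}{8b^2}\Big).$$
For large $G$ this is at most $100^{-d}$ for all $d\ge1$. Summing over $d$ gives the last claim. ∎

**Theorem 1.** Let $P$ be a regular assignment for an RN-FB. There are $K$ and $U_0$ such that, for $U\ge U_0$,
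$$C_U\ge\min_\Omega\sum_{j\in\partial\Omega}\Big(I_j(P_j)-\frac K{U^2}\,\mathbf 1\{j\text{ leaves a relay}\}\Big).\tag{2}$$
The constants depend only on the network and on a number $\rho\in(0,1]$ that is at most every positive entry of the $P_j$, and at most the surplus $a_k-s_k$ of every relay for which (R2) is used.

*Proof.* The transmitter and the relays satisfying (R1) use i.i.d. codewords. Consider any other relay. Write $a,s$ for $a_k(P),s_k(P)$, and note that $a\ge s\ge\rho$.

The relay keeps a real-valued *ledger* $\beta\in[0,U]$, which will never exceed its battery level. When it transmits with a parameter $|\theta|\le\rho/2$, it updates the ledger by
$$\beta\leftarrow\beta-F_i+\eta E_i .$$
The input distributions and the factor $\eta\in[0,1]$ are as follows.

- Under (R2), it uses $P_j$ on all outgoing links, and $\eta=(s-\theta)/a$.
- Under (R3), let $v_-,v_+$ be the two letters, on link $j$. On that link it uses
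$$P_j^\theta=P_j+\theta\,\frac{\delta_{v_+}-\delta_{v_-}}{c_j(v_+)-c_j(v_-)}.$$
Its other links are unchanged, and $\eta=s/a$.

In both cases the mean ledger increment is $-\theta$ when the mean harvest is $a$. An *active mode* is a power of two $T\le U^2$ together with $\theta=\pm3G/\sqrt T$, subject to $|\theta|\le\rho/2$. There is also a *silent mode*, in which all outgoing letters are $0$.

*Codebook generation:* A frame has $n=U^3$ slots. A *table* $A_j$ for link $j$ contains one letter for each slot and each active mode. The letters are drawn independently, each from the distribution of its mode. For a node that uses i.i.d. codewords, a table is one word drawn from $P_j^n$. A codeword consists of $L$ independent tables, one for each of $L$ frames. Link $j$ has $\lceil e^{LnR_j}\rceil$ independent codewords, and the codebooks of different links are independent.

*Encoding:* At the start of each frame the relay sets $\beta=0$. It divides the frame into *epochs*. At the start of an epoch, let $r=\min\{\beta,U-\beta\}$. Put $r_0=138G^2/\rho$, and assume $U\ge4(r_0+b)$.

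**Silent epoch ($r<r_0$):** The relay is silent for one slot. If $\beta<r_0$, it adds the harvest to the ledger. Otherwise it lowers the ledger by one. For such an epoch we set $\tau=1$ and $d(\tau)=0$.

**Active epoch ($r\ge r_0$):** Let $T$ be the largest power of two with $w:=G\sqrt T\le r/16$. Then $w>r/23$. Take $\theta=-3G/\sqrt T$ if $\beta\le U/2$, and $\theta=3G/\sqrt T$ otherwise. We have
$$|\theta|=3G^2/w\le\rho/2,\qquad |\theta|T=3w,\qquad\theta^2T=9G^2.\tag{3}$$
The relay sends the table entries of this mode. Let $S_t$ be the change of the ledger in the first $t$ slots of the epoch, plus $\theta t$. The epoch ends at the time $\tau$ of Lemma 1.

The increments of $S$ are bounded by $2b$ for every received sequence. Thus, throughout an active epoch, the displacement of the ledger in the direction of $U/2$ lies in $[-2w,5w]$. If $\tau=T$, the final displacement is at least $w$. In particular, the ledger stays at distance at least $11r/16\ge b$ from both $0$ and $U$. By induction on the slots, the ledger never exceeds the battery level and every letter is affordable. So (1) always holds.

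*Number of epochs:* For this step, extend the tables and the encoding rule to all positive times, without resetting. Let $\Lambda_k(n')$ be the sum of $1+d(\tau)$ over the epochs of relay $k$ that begin in the first $n'$ slots.

**Lemma 2.** Let the sequence $(Y_i)$ received by relay $k$ have any law and be independent of the relay's tables. Let $Q$ be the product of the $Q_j$ over its incoming links. For all $n'$,
$$\mathbb E\Lambda_k(n')\le K\Big(\frac{n'}{U^2}+\log U+D\big(P_{Y^{n'+U^2}}\,\big\|\,Q^{n'+U^2}\big)\Big).$$

*Proof.* First let the $Y_i$ be i.i.d. with law $Q$. Then the probability bounds of Lemma 1 hold in each active epoch, conditionally on the past. Let $\psi$ be the change of $\log(1+r)$ during an epoch. We always have $|\psi|\le K$. There are three cases.

1. In a silent epoch $r$ does not decrease, and it grows by at least one with probability at least $\rho/b$. So the conditional mean of $\psi$ is at least a positive constant.
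2. If $r_0\le r\le U/4$, the ledger cannot cross $U/2$. The new value of $r$ is at least $7r/8$, and it is at least $24r/23$ when $\tau=T$. The conditional mean of $\psi$ is at least $\frac{98}{99}\log\frac{47}{46}-\frac1{99}\log\frac87>0$.
3. If $r>U/4$, then $\tau\ge(U/(92G))^2$ with conditional probability at least $98/99$.

We can therefore choose $K_1$, and then $K_2$, so that
$$\xi=1+d(\tau)-K_1\psi-K_2\tau/U^2$$
has conditional mean at most $-1$ in every epoch. Since $|\xi|\le K+d(\tau)$, Lemma 1 bounds the conditional mean of $\xi^2e^{|\xi|}$ by a constant. Hence $\mathbb E[e^{\gamma\xi}\mid\text{past}]\le1$ for a small constant $\gamma>0$.

At most $n'$ epochs begin in the first $n'$ slots. Optional stopping gives $\mathbb E\exp(\gamma\sum\xi)\le1$, where the sum is over these epochs. Their values of $\psi$ add up to at most $\log(1+U)$, and their lengths add up to at most $n'+U^2$. Thus
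$$\log\mathbb E\,e^{\gamma\Lambda_k(n')}\le K(n'/U^2+\log U).$$
Finally, $\Lambda_k(n')$ is a function of $Y^{n'+U^2}$ and the tables. The general case follows from the inequality $\mathbb E_\mu f\le D(\mu\|\nu)+\log\mathbb E_\nu e^f$. ∎

Now run the whole network with independent tables. Condition on all outputs and table entries of the slots before $i$. This fixes the modes of slot $i$, and the outputs of that slot are conditionally independent across links. The divergence of the conditional output law of link $j$ from $Q_j$ is at most $2\theta^2/\rho$ in an active mode. In the silent mode it is at most $K$, by the support requirement. By (3), these divergences add up to at most $K$ in each epoch. The chain rule and convexity give, for any set $\mathcal L$ of links,
$$D\big(P_{Y_{\mathcal L}^{n'}}\,\big\|\,Q_{\mathcal L}^{n'}\big)\le K\sum_k\mathbb E\Lambda_k(n').\tag{4}$$
Here $k$ ranges over the tails of these links, and $\Lambda_k=0$ for nodes that use i.i.d. codewords.

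The sequence received by a relay is independent of its own tables, because the network is acyclic. Lemma 2 and (4), applied by induction on $k$, show that for all $k$ and $n'$,
$$\mathbb E\Lambda_k(n')\le K(n'/U^2+\log U).\tag{5}$$
For $n'=n=U^3$, the right side is $O(n/U^2)$.

*Rate of a link:* Let $\bar P_j$ be the input law of link $j$ averaged over a frame. We claim that
$$\|\bar P_j-P_j\|_1\le K/U^2.\tag{6}$$
We use induction on the tail of $j$. The claim is immediate for i.i.d. codewords. By (5), the expected fraction of silent slots is $O(U^{-2})$, which settles the case (R2).

In the case (R3), the induction hypothesis shows that the mean harvest per slot is $a+O(U^{-2})$. The ledger changes by at most $U=n/U^2$ over the frame. Summing its increments shows that the mean cost per slot is $s+O(U^{-2})$. This cost also equals $s+\bar\theta+O(U^{-2})$, where $\bar\theta$ is the expected time average of $\theta$, with $\theta=0$ in silent slots. Hence $\bar\theta=O(U^{-2})$. Since $P_j^\theta$ is affine in $\theta$, (6) follows.

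No link has feedback, so (4)–(6) give
$$I(X_j^n;Y_j^n)=n\sum_x\bar P_j(x)D\big(W_j(\cdot|x)\|Q_j\big)-D\big(P_{Y_j^n}\|Q_j^n\big)\ge nI_j(P_j)-\frac{Kn}{U^2}.$$

Let $\Theta$ be the sequence of modes used at the tail of $j$ during the frame. An active epoch changes $r$ by a factor in $[11/16,21/16]$, and a silent epoch leaves $r<r_0+b$. So the mode of an epoch has at most $K$ possible values given the preceding mode. The length of the epoch can be described by $d(\tau)$ in unary, followed by $d(\tau)$ more bits. This is a prefix-free description, so (5) gives $H(\Theta)\le Kn/U^2$. Since $X_j^n$ is a function of $(A_j,\Theta)$,
$$I(A_j;Y_j^n)\ge I(X_j^n;Y_j^n)-H(\Theta)\ge n\big(I_j(P_j)-K/U^2\big).\tag{7}$$
On a link leaving the transmitter, $I(A_j;Y_j^n)=nI_j(P_j)$.

*Decoding and error probability analysis:* A phase consists of $L$ frames and uses fresh codebooks. Each link carries one index, determined by the messages and by earlier phases. Over the random codebooks, the transmitted codewords are independent across links, whatever the indices are. Because the ledgers are reset, the pairs $(A_j,Y_j^n)$ are i.i.d. over the $L$ frames. The unsent codewords are independent of the outputs. Joint typicality decoding at the head of link $j$ therefore has vanishing error probability as $L\to\infty$, provided $nR_j<I(A_j;Y_j^n)$.

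The links now act as noiseless pipes of rates $R_j$. An acyclic network of such pipes supports every multicast rate below its minimum cut, with the nodes acting in topological order [15]. We pipeline this code over a large fixed number of phases, let $L\to\infty$, and fix good codebooks. Together with (7), this proves (2). ∎

## IV. RN-FB with Noisy Harvests

In this section we prove the matching upper bound on capacity. Two lemmas concern a single relay. We then insert them into a cut-set argument.

Fix a code of length $n$, a relay, and a set $\mathcal L$ of its outgoing links. Let $X^n,Y^n$ be the inputs and outputs of all its incoming links, and let $V^n,Z^n$ be those of the links in $\mathcal L$. Write $e$ and $c$ for the corresponding total harvest and cost. Then
$$B_{i+1}=B_i+e(Y_i)-c(V_i)-O_i,\tag{8}$$
where $O_i\ge0$ is the energy that overflows or is spent outside $\mathcal L$. Define the waste, the leakage and the noise variance by
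$$\omega=\frac1n\sum_i\mathbb EO_i,\qquad J=\frac1nI(V^n;Z^n|X^n),\qquad\sigma^2=\frac1n\sum_i\mathbb E\operatorname{Var}\big(e(Y_i)|X_i\big).$$
By acyclicity, the $Y_i$ are independent given $X^n$. Also, given $(X^n,Y^n,V^n)$, the sequence $Z^n$ has the memoryless channel law with input $V^n$.

A *random window* of length $\ell$ is one of the first $\lfloor n/\ell\rfloor$ consecutive disjoint blocks of $\ell$ slots, chosen uniformly and independently of everything else. Its first slot is denoted by $t$.

**Lemma 3.** There are functions $\hat V_i$ of $(X^n,Z^{i-1})$ such that
$$\frac1n\sum_i\Pr\{\hat V_i\ne V_i\}\le\kappa J,$$
where $\kappa$ depends only on the channels in $\mathcal L$.

*Proof.* The rows of the channel from $V$ to $Z$ are at pairwise $\ell_1$ distance at least some $\delta>0$. For any input law $p$, at most one row is at distance less than $\delta/2$ from the output law. Pinsker's inequality gives
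$$I(V;Z)\ge\frac{\delta^2}8\big(1-\max_vp(v)\big).$$
Apply this to each term of $nJ=\sum_iI(V_i;Z_i|X^n,Z^{i-1})$, with $\hat V_i$ the most likely value of $V_i$ given $(X^n,Z^{i-1})$. ∎

If the leakage is small, an observer of $X^n$ and $Z^n$ can thus follow the relay's spending. Since the battery is bounded, that observer also follows the accumulated noise in the harvest. The next lemma measures the information this requires.

**Lemma 4.** Consider a sequence of codes with $U\to\infty$, $n\ge U^3$ and $U\omega\to0$. Then
$$\liminf U^2J\ge2\pi^2\liminf\sigma^2 .$$

*Proof.* Let $\mathsf N$ be a standard normal variable independent of all others. We use the following consequence of [16, Propositions 1 and 2]. For $\delta>0$ and square-integrable $T_1,T_2$,
$$|h(T_1+\delta \mathsf N)-h(T_2+\delta \mathsf N)|\le K_\delta\big(1+\|T_1\|_2+\|T_2\|_2\big)\|T_1-T_2\|_2.\tag{9}$$
By the Cauchy–Schwarz inequality, the same bound holds for conditional entropies.

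We may pass to a subsequence on which $U^2J$ tends to its lower limit, and assume that this limit is finite. Fix $\epsilon,\delta>0$ and take a random window of length $\ell=\lceil\epsilon U^2\rceil$. Put
$$\mathcal F=(t,X^n,Z^{t-1}),\qquad\mathcal F'=(t,X^n,Z^{t+\ell-1}),$$
$$\bar B=\frac{B_t}U,\qquad\bar B'=\frac{B_{t+\ell}}U,\qquad S=\frac1U\sum_{i=t}^{t+\ell-1}\big(e(Y_i)-\mathbb E[e(Y_i)|X_i]\big).$$

*Step 1: the spending is almost known.* Let $\Gamma=\bar B'-\bar B-S$. By (8) and Lemma 3, $\Gamma$ is within $L^1$ distance
$$2\ell(b\kappa J+\omega)/U=o(1)$$
of a function of $\mathcal F'$. Also $\|\Gamma\|_4\le1+\|S\|_4$ is bounded. So $\Gamma-\mathbb E[\Gamma|\mathcal F']$ tends to zero in $L^1$ and is bounded in $L^4$. It therefore tends to zero in $L^2$. By (9) and translation invariance,
$$h(\bar B+S+\delta \mathsf N|\mathcal F')=h(\bar B'+\delta \mathsf N|\mathcal F')+o(1)=h(\bar B+\delta \mathsf N|\mathcal F)+o(1).\tag{10}$$
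For the second equality, note that the average over windows telescopes. Each entropy is bounded in terms of $\delta$, and the number of windows tends to infinity.

*Step 2: the observations remove little entropy.* By data processing and the chain rule over windows,
$$h(\bar B+S+\delta \mathsf N|\mathcal F)-h(\bar B+S+\delta \mathsf N|\mathcal F')\le I(V^n;Z_t,\dots,Z_{t+\ell-1}|\mathcal F)\le\frac{nJ}{\lfloor n/\ell\rfloor}.\tag{11}$$
The right side equals $\epsilon U^2J+o(1)$.

*Step 3: the noise adds entropy.* Given $\mathcal F$, the variable $S$ is independent of $\bar B$. It is a sum of independent centered terms bounded by $b/U$. Its conditional variance $v$ satisfies $v\le\epsilon b^2$ for large $U$, and $\mathbb Ev=\epsilon\sigma^2+o(1)$.

Such a sum can be coupled to a centered normal variable of variance $v$, with an $L^2$ error that tends to zero uniformly. This follows from Lindeberg's theorem and convergence of second moments, applied along any subsequence on which $v$ converges. By (9),
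$$h(\bar B+S+\delta \mathsf N|\mathcal F)=h\big(\bar B+\sqrt{\delta^2+v}\,\mathsf N\,\big|\,\mathcal F\big)+o(1).$$
Let $\Phi(x)$ be the infimum of the Fisher information of $T_1+\sqrt y\,\mathsf N$, over $0<y\le x$ and all $T_1$ with values in $[0,1]$. De Bruijn's identity gives
$$h(\bar B+S+\delta \mathsf N|\mathcal F)\ge h(\bar B+\delta \mathsf N|\mathcal F)+\tfrac12\epsilon\sigma^2\,\Phi(\delta^2+\epsilon b^2)-o(1).\tag{12}$$
Combining (10)–(12), we obtain
$$\liminf U^2J\ge\tfrac12\Phi(\delta^2+\epsilon b^2)\liminf\sigma^2.$$

*Step 4: the Fisher information.* It remains to show that $\liminf_{x\to0}\Phi(x)\ge4\pi^2$. This is the classical minimum for an interval [17], and we include the short argument.

For $0<\alpha<\pi$, let $\varphi(u)=2\alpha\tan(\alpha(u-\frac12))$ on an interval slightly larger than $[0,1]$, and extend it continuously by constants. On that interval, $2\varphi'-\varphi^2=4\alpha^2$. By integration by parts, the Fisher information of $T_1+\sqrt y\,\mathsf N$ is at least the mean of $2\varphi'-\varphi^2$ at this variable. This mean tends to $4\alpha^2$ as $y\to0$, uniformly in $T_1$. Letting $\epsilon,\delta\to0$ and $\alpha\to\pi$ completes the proof. ∎

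**Theorem 2.** Every RN-FB satisfies $C_U\le C_\infty$. If the network is energy-limited and has noisy harvests, then
$$\liminf_{U\to\infty}U^2\Delta_U>0.$$
If, in addition, some optimal assignment is regular, then $\Delta_U=\Theta(U^{-2})$.

*Proof.* The last statement follows from the second and Theorem 1.

*Cut-set bound with leakage:* Consider a code with error probability $P_e$, and put $R'=(1-P_e)R-1/n$. Let $\bar P$ be its time-averaged assignment. It is feasible, because the batteries start empty. For a link $j$ leaving relay $k$, put
$$J_j=\tfrac1nI(X_j^n;Y_j^n|X_{\mathrm{in}(k)}^n),$$
where $X_{\mathrm{in}(k)}$ denotes the inputs of the links entering $k$.

Represent each link as a function of its input and an independent noise sequence. For a cut $\Omega$, let $\Xi$ collect the noises of the links with both ends outside $\Omega$. The observations of a receiver outside $\Omega$ are functions of $(Y^n_{\partial\Omega},\Xi)$. By Fano's inequality,
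$$nR'\le I(M;Y^n_{\partial\Omega}|\Xi).$$
Expand the right side by the chain rule, grouping the links by their tails in increasing order. Let $\mathcal L$ be the group with tail $k$. For $k=0$, its term is at most $n\sum_{j\in\mathcal L}I_j(\bar P_j)$.

For $k\ge1$, the variables $M$, $\Xi$, $X^n_{\mathrm{in}(k)}$ and the outputs of the earlier groups are jointly independent of the noises on the links incident to $k$. The term of this group is therefore at most
$$I(X^n_{\mathrm{in}(k)};Y^n_{\mathcal L})=I(X^n_{\mathcal L};Y^n_{\mathcal L})-I(X^n_{\mathcal L};Y^n_{\mathcal L}|X^n_{\mathrm{in}(k)})\le n\sum_{j\in\mathcal L}I_j(\bar P_j)-n\max_{j\in\mathcal L}J_j .$$
Thus, for every cut and every link $j_0$ leaving a relay,
$$R'\le\sum_{j\in\partial\Omega}I_j(\bar P_j)-J_{j_0}\mathbf 1\{j_0\in\partial\Omega\}.\tag{13}$$
Dropping the leakage terms gives $R'\le R(\bar P)\le C_\infty$, so $C_U\le C_\infty$.

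*Choice of a relay:* Take an optimal $P$. Noisy harvests imply $a_k(P)>0$ for all relays. On the links leaving relay $k$, replace $P_j$ by $2^{-k}P_j+(1-2^{-k})\delta_0$. Relay $k$ then spends at most $2^{-k}a_k(P)$ and receives at least $2^{1-k}a_k(P)$. So all energy constraints can be satisfied strictly.

By Lagrange duality and the minimax theorem, there are $\mu_k\ge0$ and a probability distribution on cuts such that every assignment $P$ satisfies
$$\sum_j\lambda_jI_j(P_j)+\sum_k\mu_k\big(a_k(P)-s_k(P)\big)\le C_\infty.\tag{14}$$
Here $\lambda_j$ is the probability that $j\in\partial\Omega$. Since the network is energy-limited, some $\mu_k$ is positive. Let $k$ be the largest such index, and let $\mathcal L$ be the set of links leaving $k$ with $\lambda_j>0$.

Given a feasible $P$, replace $P_j$ by $\delta_0$ on the links that leave $k$ and are not in $\mathcal L$. These links have $\lambda_j=0$, and their heads carry no positive multiplier. Applying (14) to the modified assignment gives
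$$\sum_j\lambda_jI_j(P_j)\le C_\infty-\mu_k\Big(a_k(P)-\sum_{j\in\mathcal L}\mathbb E_{P_j}c_j\Big).\tag{15}$$
For an optimal $P$, the left side is at least $C_\infty$ and $a_k(P)>0$. Hence $\mathcal L$ is not empty.

*Conclusion:* For each $U$, choose a code with
$$n\ge U^3,\qquad\Delta':=C_\infty-R'\le\Delta_U+e^{-U^2}.\tag{16}$$
Define $\omega,J,\sigma^2$ for the relay $k$ and the set $\mathcal L$. At $P=\bar P$, the bracket in (15) is at least $\omega$. Averaging (13) over cuts gives
$$\Delta'\ge\mu_k\omega+\lambda_jJ_j\qquad(j\in\mathcal L).$$
Subadditivity of entropy then gives $J\le\sum_{j\in\mathcal L}J_j\le\Delta'\sum_{j\in\mathcal L}\lambda_j^{-1}$.

Consider a subsequence on which $U^2\Delta_U$ is bounded. On it, $U\omega\to0$. Also $R(\bar P)\to C_\infty$, so every limit point of $\bar P$ is optimal. Since $\sigma^2=\sigma_k^2(\bar P)$, Lemma 4 yields
$$\liminf_{U\to\infty}U^2\Delta_U\ \ge\ \frac{2\pi^2\,\min_{P\text{ optimal}}\sigma_k^2(P)}{\sum_{j\in\mathcal L}\lambda_j^{-1}}.\tag{17}$$
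The minimum is positive, because the set of optimal assignments is compact. ∎

## V. Binary THRC-FB

In this section we return to the channel of [1], [2], with one relay and binary alphabets. A received $1$ supplies one energy unit, a transmitted $1$ costs $m\ge1$ units, and a $0$ neither supplies nor costs energy. We take the hops to be binary symmetric, with crossover probabilities $p_1,p_2\in[0,\frac12)$. At mean harvest $a\in[p_1,1-p_1]$ and mean cost $s\in[0,m]$, their mutual informations are
$$f_1(a)=h_b(a)-h_b(p_1),\qquad f_2(s)=h_b\big(p_2+(1-2p_2)s/m\big)-h_b(p_2).$$
Thus $C_\infty=\max_{s\le a}\min\{f_1(a),f_2(s)\}$.

**Theorem 3.** For fixed $m,p_1,p_2$, the loss $\Delta_U$ behaves as follows when $U\to\infty$. The cases are exhaustive.

| Case | Condition | $\Delta_U$ |
|---|---|---|
| (a) | $f_1(\frac12)<f_2(\frac12)$, any $m$ | $0$ for large $U$ |
| (b) | $m\ge2$ and $f_1(\frac12)=f_2(\frac12)$ | $\Theta(U^{-4})$ |
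| (c) | $m\ge2$ and $f_1(\frac12)>f_2(\frac12)$ | $\Theta(U^{-2})$ |
| (d) | $m=1$ and $p_1=0$ | $0$ for $U\ge1$ |
| (e) | $m=1$ and $p_1=p_2>0$ | $\Theta(U^{-2})$ |
| (f) | $m=1$ and $0<p_1<p_2$ | $e^{-\Theta(U)}$ |

Case (c) includes the noiseless first hop of [1] for every $m\ge2$.

*Proof.* Every feasible assignment with $0<s<m$ is regular. So Theorem 1 gives
$$C_U\ge\min\{f_1(a),\,f_2(a)-K/U^2\},\tag{18}$$
with constants that are uniform for $a$ in a compact subset of $(p_1,1-p_1)$.

For the converses, choose codes as in (16) and use the notation of Lemmas 3 and 4. Let $a$ and $s$ be the mean harvest and mean cost of the code, and put $q=p_2+(1-2p_2)s/m$. Define
$$D_1=\tfrac1nD\big(P_{Y^n}\|\mathrm{Bern}(a)^n\big),\qquad D_2=\tfrac1nD\big(P_{Z^n}\|\mathrm{Bern}(q)^n\big).$$
Fano's inequality bounds $nR'$ by both $I(X^n;Y^n)$ and $I(X^n;Z^n)$. Hence
$$R'\le f_1(a)-D_1,\qquad R'\le f_2(s)-D_2-J,\qquad0\le\omega\le a-s.\tag{19}$$
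Also $\sigma^2=p_1(1-p_1)$.

*Case (a):* Here $C_\infty=f_1(\frac12)$. Apply (18) with $a=\frac12$.

*Case (b):* Again $C_\infty=f_1(\frac12)$. We have $f_2'(\frac12)>0$, and $p_1>0$ because $f_2(\frac12)<\log2$. Use (18) with $a=\frac12+K'/U^2$. For a large constant $K'$, the second term is at least $C_\infty$, while the first is $C_\infty-O(U^{-4})$.

Conversely, (19) and Pinsker's inequality give $|a-\frac12|\le\sqrt{\Delta'}$. By (19) and the concavity of $f_2$,
$$J+f_2'(\tfrac12)(a-s)\le\Delta'+f_2'(\tfrac12)\sqrt{\Delta'}.$$
If $U^4\Delta_U\to0$ along a subsequence, then $U^2J\to0$ and $U\omega\to0$. This contradicts Lemma 4.

*Case (c):* There is a unique $a^*\in(\frac12,1-p_1)$ with $f_1(a^*)=f_2(a^*)$, and $f_1'(a^*)<0<f_2'(a^*)$. The common value is $C_\infty$, so (18) gives $\Delta_U=O(U^{-2})$.

Choose positive $\lambda_1,\lambda_2$ with sum one such that $\mu:=\lambda_2f_2'(a^*)=-\lambda_1f_1'(a^*)$. The tangent lines at $a^*$, together with (19), give
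$$\Delta'\ge\lambda_1D_1+\lambda_2(D_2+J)+\mu(a-s).\tag{20}$$
For $p_1>0$, Lemma 4 now gives $\liminf U^2\Delta_U\ge2\pi^2\lambda_2p_1(1-p_1)$. The following argument also covers $p_1=0$. It uses the fact that the optimal harvest and the optimal spending have different variances.

Suppose that $U^2\Delta_U\to0$ along a subsequence. By (19), $a$ and $s$ tend to $a^*$. Take a random window of length $\ell=LU^2$, with $L$ a fixed integer. By (20), superadditivity and convexity, the law of the $Y$-window has divergence at most $2\ell D_1\to0$ from $\mathrm{Bern}(a)^\ell$. Likewise, the divergence of the $Z$-window from $\mathrm{Bern}(q)^\ell$ tends to zero. With sums over the window, put
$$\xi=\frac{\sum(Y_i-a)}{\sqrt\ell},\qquad\zeta=\frac{\sum(mV_i-s)}{\sqrt\ell},\qquad\zeta'=\frac{m\sum(Z_i-q)}{(1-2p_2)\sqrt\ell}.$$
Let $\nu=m^2p_2(1-p_2)/(1-2p_2)^2$. By Pinsker's inequality and the central limit theorem, $\xi$ and $\zeta'$ converge in law to centered normal variables with variances $a^*(1-a^*)$ and $a^*(m-a^*)+\nu$.

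Given $(t,V^n)$, the difference $\zeta'-\zeta$ is a sum of independent centered terms of size $O(\ell^{-1/2})$, with total variance $\nu$. Its conditional characteristic function at $1$ therefore tends uniformly to $e^{-\nu/2}$. It follows that
$$\mathbb Ee^{\mathrm i\xi}\to e^{-a^*(1-a^*)/2},\qquad\mathbb Ee^{\mathrm i\zeta}\to e^{-a^*(m-a^*)/2}.$$
These limits differ, since $m\ge2$, and they do not depend on $L$. On the other hand, (8), (19) and (20) give
$$\mathbb E|\xi-\zeta|\le U/\sqrt\ell+3\sqrt\ell\,(a-s)=L^{-1/2}+o(1).$$
This is a contradiction when $L$ is large.

*Case (d):* The relay sends $V_{i+1}=Y_i$, which needs only a unit battery. This achieves the capacity of the second hop.

*Case (e):* Here $C_\infty=f_1(\frac12)=f_2(\frac12)$, and (18) gives $\Delta_U=O(U^{-2})$. Both functions have a quadratic maximum at $\frac12$. So (19) gives $J\le\Delta'$ and $\omega\le a-s\le K\sqrt{\Delta'}$. If $U^2\Delta_U\to0$ along a subsequence, Lemma 4 is again contradicted.

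*Case (f):* Here $C_\infty=f_2(\frac12)$. Fix $a>\frac12$ with $f_1(a)>C_\infty$, and let the transmitter use i.i.d. codewords with this mean harvest. The relay's table is a uniform binary word $A$. Its ledger follows the recursion (1) and is reset to zero in each frame. It sends $A_i$ when the ledger is positive, and $0$ otherwise.

The ledger is a birth–death chain whose stationary law satisfies $\pi_{u+1}/\pi_u\ge a/(1-a)$. Hence $\pi_0\le((1-a)/a)^U$. For large $U$, Fano's inequality applied to each letter gives
$$\liminf_{n\to\infty}\tfrac1nI(A;Z^n)\ge\log2-h_b(p_2+\pi_0).$$
The decoding argument of Theorem 1, with long frames, now gives $\Delta_U\le K((1-a)/a)^U$.

For the converse, (19) gives $J\le\Delta'\to0$ and $s\to\frac12$. Take a random window of length $5U$. Let $\mathcal H$ be the event that more than $U$ of the predictions $\hat V_i$ in the window equal $1$. By Lemma 3, the expected number of such predictions is at least $2U$ for large $U$. So $\Pr(\mathcal H)\ge\frac14$.

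The event $\mathcal H$ is determined by $(t,X^n,Z^{t-1})$ and the $Z$-window. Given $(t,X^n,Z^{t-1})$, any prescribed $Z$-window occurs together with an all-zero $Y$-window with probability at least $(p_1p_2)^{5U}$. Thus $\mathcal H$ and an all-zero $Y$-window occur together with probability at least $\frac14(p_1p_2)^{5U}$. In that event the relay can send at most $U$ ones, so some prediction is wrong. Lemma 3 gives
$$10U\kappa J\ge\tfrac14(p_1p_2)^{5U}.$$
By (16), $\Delta_U\ge e^{-KU}$ for large $U$. ∎

## VI. Discussions and Conclusions

We showed that finite batteries cost $\Theta(U^{-2})$ in every acyclic network that is energy-limited, has noisy harvests, and has a regular optimal assignment. Case (a) of Theorem 3 shows that the first condition cannot be dropped. The following two-hop examples do the same for the other two. Their rates are in bits.

**Noiseless harvests:** Let both hops be noiseless and ternary, with harvests $(0,0,1)$ and costs $(0,1,1)$. Then $C_\infty=\frac32<\log_23$, attained by a regular assignment with $a=s=\frac12$. The transmitter can use blocks whose energy pattern has weight $n/2$, and place $n/2$ further bits on the letters without energy. The relay repeats the pattern with a delay of one slot. It places the further bits on the unit-cost letters of the next block. This achieves $C_\infty$ with $U=1$.

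**No regular optimum:** Let the first hop deliver one noiseless bit, together with $0$ or $2$ energy units chosen by an independent fair coin. Let the second hop have a binary output and five input letters. The letter $0$ produces a fair bit, two letters of cost $1$ form a binary symmetric channel of capacity $\frac34$, and two letters of cost $2$ are noiseless. The output law of a letter of cost $c$ has divergence
$$\tfrac34+\tfrac12(c-1)-\tfrac14|c-1|$$
from a fair bit. Hence $C_\infty=\frac34<1$, and a code loses at least one quarter of the time average of $\mathbb E(|c(V_i)-1|+O_i)$. In a window of $12U^2$ slots, the second and fourth moments of the harvest give $\mathbb E|\sum(E_i-1)|\ge2U$. By (8), $\mathbb E\sum(|c(V_i)-1|+O_i)\ge U$ in each window. Therefore $\Delta_U\ge1/(48U)$.

**Exact coefficient:** The bound (17) is explicit, but the constant in Theorem 1 does not match it. We have not shown that $U^2\Delta_U$ converges.

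**Networks with cycles:** Both main proofs use the topological order of the nodes. They do not cover systems in which energy returns to a node that spent it, such as the two-way channel of [5].

## References

[1] A. H. Abdollahi Bafghi, M. Mirmohseni, and M. R. Aref, "Joint transfer of energy and information in a two-hop relay channel," arXiv:1704.04149, 2017.

[2] A. H. Abdollahi Bafghi, M. Mirmohseni, and M. R. Aref, "Achievable rates for binary two-hop channel with energy harvesting relay and finite battery," arXiv:2101.00109, 2021.

[3] L. R. Varshney, "Transporting information and energy simultaneously," in *Proc. IEEE ISIT*, 2008.

[4] A. M. Fouladgar and O. Simeone, "On the transfer of information and energy in multi-user systems," arXiv:1210.6423, 2012.

[5] P. Popovski, A. M. Fouladgar, and O. Simeone, "Interactive joint transfer of energy and information," *IEEE Trans. Commun.*, vol. 61, 2013.

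[6] K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, "The binary energy harvesting channel with a unit-sized battery," arXiv:1408.6504, 2014.

[7] E. Shemuel, O. Sabag, and H. H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566, 2025.

[8] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," arXiv:1606.08973, 2016.

[9] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024, 2015.

[10] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[11] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[12] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

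[13] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[15] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.
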